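# On the price of continuity in stochastic bilevel toll design: A classification of networks with one origin–destination pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a here-and-now toll design model, fixed link tolls are chosen to minimize the expected total travel time at a Wardrop equilibrium with random data. Known stability theorems state that limits of optimal tolls remain optimal when the probability distribution converges. They do not provide a rule by which tolls can follow the distribution without jumps. We ask how much travel time such a rule must sacrifice in the worst case, and call the best possible approximation ratio the price of continuity.

We consider directed networks with one origin–destination pair, inelastic demand, separable increasing travel times, and bounded non-negative tolls on all links. The price is finite if and only if the network is a series connection of extension-parallel blocks, and it then equals the largest number $R$ of routes in a block. If the distribution depends on $k$ real parameters, the price on these networks is $\min\{k+1,R\}$. On all other networks one parameter makes it infinite. For acyclic networks we also determine the price for polynomial travel times with non-negative coefficients and degree at most three, and for degree four unless $R=3$. In particular, for quartic BPR functions and $R\ge4$, no continuous rule has a better worst-case guarantee than charging no tolls at all.

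**Keywords:** traffic equilibrium, stochastic mathematical program with equilibrium constraints, toll design, solution stability, continuous selection, price of anarchy, extension-parallel network, tropical convexity.

## 1 Introduction and motivation

### 1.1 Motivation

Patriksson (2008) models network design and pricing under uncertain data as a stochastic mathematical program with equilibrium constraints (SMPEC), and asks when optimal designs vary continuously with the probability distribution. His Theorem 5 states that, under strict monotonicity and without joint upper-level constraints, limit points of optimal designs are optimal for the limiting distribution. This yields continuity wherever the optimal design is unique. The problem is non-convex, however, so the optimum may still jump from one local minimum to another.

An authority that revises its tolls as its forecasts drift may wish to exclude such jumps, and may accept some loss of optimality in return. How large must the loss be?

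Two parallel roads illustrate the difficulty. On quiet days their travel times are $0$ and $s$, where $s$ is small, so that a toll of $2s$ on the first road sends everybody to the slower one. On congested days the times are $v$ and $1$, where $v$ is the flow on the first road and the demand is one. A toll of $1/2$ then saves a quarter of the travel time, while a toll of $2s$ saves almost nothing. As congested days become more likely, the best toll jumps from near $0$ to $1/2$. A continuous rule that follows it must pass through $2s$, which is a poor toll on both kinds of day.

The difficulty comes from the uncertainty. For known polynomial data, marginal cost tolls (Beckmann *et al.* 1956) are optimal and continuous in the data, as long as they respect the toll bounds.

We define the *price of continuity* $\rho(\mathcal G)$ of a network $\mathcal G$ as the best ratio to the optimal expected travel time that continuous rules can guarantee. The benchmark is the best *fixed* toll vector for the same distribution, so the ratio measures the cost of continuity alone. For the model of Section 2, which has one origin–destination (OD) pair, we prove that

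$$
\rho(\mathcal G)=\begin{cases}R(\mathcal G),&\text{if }\mathcal G\text{ is a series connection of extension-parallel blocks},\\ \infty,&\text{otherwise},\end{cases}
$$

where $R(\mathcal G)$ is the largest number of routes in a block. Thus the price is exactly $m$ on $m$ parallel links, and it is infinite on the five-link Wheatstone network.

With polynomial travel times of degree at most $p$ and non-negative coefficients, zero tolls guarantee the price of anarchy $\alpha_p$. We show that no continuous rule does better on an acyclic network with $R(\mathcal G)\ge\alpha_p+1$. Three routes in a block suffice for affine functions, and four for quartic ones.

### 1.2 Stability, continuous selections and robust tolls

Stability theory for stochastic programs mainly concerns optimal values and sets of solutions (e.g., Römisch 2003). For SMPEC models, Cromvik & Patriksson (2010) extend the result quoted above to stationary solutions. These results do not bound the loss incurred by a single-valued continuous choice in a non-convex model, and we know of no earlier bound for tolls other than the one supplied by the price of anarchy (Roughgarden 2003).

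The ratio that we study is an instance of the topological stability ratio of Meulemans *et al.* (2018), who analyze it for spanning trees of moving points. Tolls under uncertain capacities are studied by, for example, Boyles *et al.* (2010). Colini-Baldeschi *et al.* (2018) show that BPR functions with a common power admit optimal tolls that do not depend on the demand. In our lower bounds it is the travel time functions that are uncertain.

The networks with a finite price are known from other questions. Extension-parallel networks appear in Holzman & Law-yone (2003) and Milchtaich (2006). Their series connections are, in the undirected setting, exactly the networks immune to the informational Braess paradox (Acemoglu *et al.* 2018). The descent argument in our Lemma 2 is of the kind used in the latter two papers.

Our rule combines toll vectors in the min-plus, or tropical, sense (Develin & Sturmfels 2004). Obtaining continuous selections from a generalized convexity is a classic idea (Michael 1956; Horvath 1991). The new point is that total travel time is subadditive under this particular operation. The lower bounds combine the example of Pigou (1920) with connectedness and with a covering argument of the type due to Knaster *et al.* (1929).

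### 1.3 Outline

Section 2 introduces the model and a structural lemma. Section 3 constructs continuous rules, and Section 4 provides the obstructions to them. Section 5 combines these into the two classification theorems. A final section discusses the scope of the results and what remains open.

## 2 A stochastic toll design model

### 2.1 Traffic equilibrium

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a directed network with $m$ links and one OD pair. Parallel links are allowed. We denote by $\mathcal R$ the set of loop-free routes, and assume that every node and link lies on one of them. Tolls are chosen in $X:=[0,\bar x]^{\mathcal L}$, where $\bar x>0$. The toll on route $r$ is $\tau_r(x):=\sum_{l\in r}x_l$.

A *data model* consists of a compact metric space $\Omega$ of scenarios, a continuous demand $d:\Omega\to(0,\infty)$, and continuous travel times $t_l:\mathbb R_+\times\Omega\to\mathbb R_+$ that are strictly increasing in the flow. It has *degree* $p$ if each $t_l(\cdot,\omega)$ is a polynomial of degree at most $p$ with non-negative coefficients. This includes the BPR functions $a+bv^p$ with $a,b>0$.

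Fix a scenario. A route flow $h\ge0$ with $\sum_rh_r=d$ induces link flows $v_l:=\sum_{r\ni l}h_r$ and route times $c_r(h):=\sum_{l\in r}t_l(v_l)$. It is an equilibrium for the route tolls $\tau$ if

$$
h_r>0\implies c_r(h)+\tau_r=\pi:=\min_{r'\in\mathcal R}\{c_{r'}(h)+\tau_{r'}\}. \tag{1}
$$

Equilibria exist, and their link flows are unique. If the travel times are merely continuous and non-decreasing, equilibria still exist and their link *times* are unique (e.g., Patriksson 1994). Adding the same constant to all route tolls does not affect the flows.

Condition (1) is preserved under limits, so the unique link flow of a data model is continuous in $(x,\omega)$. The total travel time at equilibrium,

$$
T(x,\omega):=\sum_{l\in\mathcal L}v_l\,t_l(v_l,\omega)=\sum_{r\in\mathcal R}h_rc_r(h),
$$

is therefore positive and continuous on $X\times\Omega$.

Let $T^{\rm SO}(\omega)$ be the least total travel time of any feasible flow. For data of degree $p$, Roughgarden (2003) proves that

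$$
T(0,\omega)\le\alpha_p\,T^{\rm SO}(\omega),\qquad \alpha_p:=\bigl(1-p\,(p+1)^{-(p+1)/p}\bigr)^{-1}. \tag{2}
$$

Here $\alpha_1=4/3$, $\alpha_4\approx2.15$, and $\alpha_p\to\infty$ as $p\to\infty$.

### 2.2 Toll rules

For a Borel probability measure $\mathrm P$ on $\Omega$, the here-and-now problem is

$$
(\mathrm{ST}_{\mathrm P})\qquad \underset{x\in X}{\text{minimize}}\;\;F(x,\mathrm P):=\int_\Omega T(x,\omega)\,\mathrm P(d\omega).
$$

We denote its optimal value by $F^*(\mathrm P)$. Since $T$ is uniformly continuous, weak convergence of the measures implies uniform convergence of $F(\cdot,\mathrm P)$ on $X$.

A *rule* is a mapping $\mathrm P\mapsto\xi(\mathrm P)\in X$ that is continuous under weak convergence. The price of continuity is

$$
\rho(\mathcal G):=\sup_{\text{data models}}\ \inf_{\text{rules }\xi}\ \sup_{\mathrm P}\ \frac{F(\xi(\mathrm P),\mathrm P)}{F^*(\mathrm P)}. \tag{3}
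$$

The rule may thus be tailored to the data model. We shall use two variants of (3).

* In $\rho_p(\mathcal G)$, only data models of degree $p$ are admitted.
* In $\rho^{[k]}(\mathcal G)$, the outer supremum is taken over data models together with a weakly continuous family $\{\mathrm P_\theta\}$, indexed by a compact set $\Theta\subset\mathbb R^k$. A rule is then a continuous mapping $\Theta\to X$, and the inner supremum is taken over $\theta$.

Clearly, $\rho^{[1]}\le\rho^{[2]}\le\dots\le\rho$. None of these numbers depends on $\bar x$, since tolls and times can be rescaled together.

### 2.3 Blocks

Suppose that $\mathcal G$ is acyclic. The nodes that lie on every route cut it into networks connected in series, which we call its *blocks*. Each block has its own origin, destination and routes, and each of its other nodes is avoided by one of its routes. Let $R(\mathcal G)$ be the largest number of routes in a block.

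Within a block, let $\mathcal R_l$ be the set of routes through link $l$. The link is *private* to $r$ if $\mathcal R_l=\{r\}$. The block is *nested* if any two of the sets $\mathcal R_l$ are disjoint or one contains the other. A network is nested if it is acyclic and all its blocks are nested.

The nested blocks are the extension-parallel ones, that is, those built from single links by parallel connection and by adding one link in series (Holzman & Law-yone 2003). Our proofs use only the definition.

**LEMMA 1** (structure of blocks)

*(a) In a nested block, every route has a private link.*

*(b) Suppose that some route of a block has no private link. Then the block has routes $e$ and $r_{ij}$, $i,j\in\{1,2\}$, and distinct links $\ell,\ell_1,\ell_2,\ell'_1,\ell'_2$, such that:*

* *(i) of these five links, $e$ contains only $\ell$, and $r_{ij}$ contains only $\ell_i$ and $\ell'_j$;*
* *(ii) the tolls $\tau_{ij}$ on the routes $r_{ij}$ satisfy $\tau_{11}+\tau_{22}=\tau_{12}+\tau_{21}$ for every $x$;*
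* *(iii) the union of the five routes contains no other route.*

PROOF. (a) The sets $\mathcal R_l$, $l\in r$, all contain $r$, so they form a chain. A route in the smallest of them contains every link of $r$, and hence equals $r$.

(b) Call a node a *merge* if at least two links of the block enter it, and a *fork* if at least two leave it. Suppose that no directed path, even of length zero, leads from a merge to a fork. On any route, take the link leaving its last fork, or its first link if it has no fork. No merge precedes this link on the route and no fork follows it, so it is private. This contradicts the hypothesis.

Let therefore $Q$ be a shortest path from a merge $w$ to a fork $w'$. Its only merge is $w$ and its only fork is $w'$, so every route that meets $Q$ contains $Q$. The node $w$ is neither the origin nor the destination of the block. Hence some route $e$ avoids $w$, and thus avoids $Q$.

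Select one entering link at each node other than the origin, and one leaving link at each node other than the destination. At the nodes of $e$, select the links of $e$. Let $\ell_1,\ell_2$ be two links entering $w$, and $\ell'_1,\ell'_2$ two links leaving $w'$. Extend $\ell_i$ backwards along selected entering links to a path $A_i$ from the origin. Extend $\ell'_j$ forwards along selected leaving links to a path $A'_j$ to the destination. By acyclicity, $r_{ij}:=A_iQA'_j$ is a route, and (ii) holds.

Let $\mathcal N^-$ consist of the nodes other than $w$ from which $w$ can be reached, and $\mathcal N^+$ of the nodes other than $w'$ that can be reached from $w'$. These sets are disjoint from each other and from $Q$. Let $\ell$ be a link on which $e$ leaves $\mathcal N^-$. The links of $A_i$ have heads in $\mathcal N^-\cup\{w\}$, and those of $Q$ and $A'_j$ have tails outside $\mathcal N^-$. So $\ell$ lies on no $r_{ij}$, and (i) follows.

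In the union of the five routes, a node of $\mathcal N^-$ is entered only by its selected link, and a node of $\mathcal N^+$ is left only by its selected link. A route in the union that meets $Q$ is therefore one of the $r_{ij}$.

It remains to show that a route $r\ne e$ in the union meets $Q$. Its first link outside $e$ belongs to $A_1\cup A_2$, since the paths $A'_j$ never leave $e$ after meeting it. A link of $A_1\cup A_2$ outside $e$ has its head in $\mathcal N^-\cup\{w\}$ and off $e$. Unless that head is $w$, the next link of $r$ is again a link of $A_1\cup A_2$ outside $e$. Hence $r$ reaches $w$. □

## 3 Continuous rules for nested networks

In an acyclic network every block carries the whole demand, and its equilibrium depends only on its own tolls. Both $F$ and $F^*$ are therefore sums over the blocks, and it suffices to construct rules for a single nested block. There, route flows are unique by Lemma 1(a). We write $T_r(x,\omega):=h_rc_r(h)$ for the contribution of route $r$ to $T(x,\omega)$.

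### 3.1 A comparison principle

**LEMMA 2** (lowering the tolls on other routes) *Consider a nested block and a fixed scenario. Let $h$ and $h'$ be the equilibria for route toll vectors $\tau\le\tau'$. If $\tau_r=\tau'_r$, then*

$$
h_r\le h'_r\qquad\text{and}\qquad h_rc_r(h)\le h'_rc_r(h').
$$

PROOF. The sets $\mathcal R_l$, together with $\mathcal R$, form a tree under inclusion. All singletons occur in it, so every other member is the disjoint union of its children. Write $h(S):=\sum_{r'\in S}h_{r'}$, so that $v_l=h(\mathcal R_l)$.

Call a member $S$ *slack* if $h(S)\le h'(S)$ and $h'(S)>0$. A slack member that is not a singleton has a slack child. Otherwise, summing over its children with positive $h'$ would give $h(S)>h'(S)$. From any slack member we can thus descend through slack members to a single route.

Descend from $\mathcal R$ to a route $r'$. Then $h'_{r'}>0$ and $c_{r'}(h)\le c_{r'}(h')$, so the equilibrium costs satisfy

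$$
\pi\le c_{r'}(h)+\tau_{r'}\le c_{r'}(h')+\tau'_{r'}=\pi'. \tag{4}
$$

Suppose now that $h_r>h'_r$. Let $S$ be the smallest member containing $r$ for which $h(S)\le h'(S)$. Its child containing $r$ has more flow under $h$ than under $h'$. Another child therefore has less, and is slack. Descend from that child to a route $r''$.

The links on $r$ but not on $r''$ have $v_l>v'_l$, and there is at least one such link. The links on $r''$ but not on $r$ have $v_l\le v'_l$. Consequently,

$$
c_r(h)-c_{r''}(h)>c_r(h')-c_{r''}(h').
$$

But $h_r>0$ and $h'_{r''}>0$, so (1) gives

$$
c_r(h)-c_{r''}(h)\le\tau_{r''}-\tau_r\le\tau'_{r''}-\tau'_r\le c_r(h')-c_{r''}(h').
$$

This contradiction proves that $h_r\le h'_r$.

The second inequality is trivial if $h_r=0$. Otherwise $r$ is used in both equilibria, and (4) yields $c_r(h)=\pi-\tau_r\le\pi'-\tau'_r=c_r(h')$. □

The lemma suggests combining several designs by charging, on each route, the least of their route tolls. We must realize this by admissible link tolls, and we must let designs enter and leave the combination continuously.

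### 3.2 Blending of designs

Number the links $1,2,\dots$ so that $|\mathcal R_l|$ is non-increasing. Put $\mathcal A_0:=\emptyset$ and

$$
\mathcal A_l:=\{\,l'\le l\mid \mathcal R_{l'}\supseteq\mathcal R_l\,\},\qquad \phi_l(x):=\sum_{l'\in\mathcal A_l}x_{l'}.
$$

Let $l^-$ be the largest element of $\mathcal A_l\setminus\{l\}$, or $0$ if this set is empty. Nestedness gives $\mathcal A_l\setminus\{l\}=\mathcal A_{l^-}$, whence $x_l=\phi_l(x)-\phi_{l^-}(x)$. The highest-numbered link $l(r)$ of a route $r$ is private, so $\mathcal A_{l(r)}=r$ and $\tau_r=\phi_{l(r)}$.

Given a non-empty compact set $Y\subseteq X$ and a continuous function $g:Y\to\mathbb R$, we define the *blend* $\xi[g]$ by

$$
\Phi_l:=\min_{y\in Y}\{\phi_l(y)+g(y)\}\quad(l\ge0),\qquad \xi_l[g]:=\Phi_l-\Phi_{l^-}\quad(l\ge1). \tag{5}
$$

**LEMMA 3** (properties of the blend) *We have $\xi[g]\in X$ and $\|\xi[g]-\xi[g']\|_\infty\le2\|g-g'\|_\infty$. For every route $r$ there is a design $y^r\in Y$ with $g(y^r)\le\min g+m\bar x$ such that, for all $\omega\in\Omega$,*

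$$
h_r(\xi[g],\omega)\le h_r(y^r,\omega),\qquad T_r(\xi[g],\omega)\le T_r(y^r,\omega). \tag{6}
$$

PROOF. The inequalities $\phi_{l^-}\le\phi_l\le\phi_{l^-}+\bar x$ pass to the minima in (5), so $\xi[g]\in X$. Each minimum changes by at most $\|g-g'\|_\infty$ when $g$ is replaced by $g'$.

Let $y^r$ attain $\Phi_{l(r)}$, and put $z:=g(y^r)-\min g$. By telescoping, every route $r'$ satisfies

$$
\tau_{r'}(\xi[g])=\Phi_{l(r')}-\Phi_0\le\tau_{r'}(y^r)+z,
$$

with equality for $r'=r$. The equality gives $z\le m\bar x$. Since the constant $z$ does not affect the equilibrium flow, Lemma 2 gives (6). □

**THEOREM 4** (guarantees of continuous rules) *Let $\mathcal G$ be nested, and put $R:=R(\mathcal G)$. Then:*

* *(a) $\rho(\mathcal G)\le R$;*
* *(b) $\rho^{[k]}(\mathcal G)\le k+1$ for every $k\ge1$;*
* *(c) if $R=2$, then $\rho_p(\mathcal G)\le2-1/\alpha_p$.*

PROOF. Consider one block, and fix $\varepsilon>0$.

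(a) Take $Y:=X$ and

$$
\xi(\mathrm P):=\xi\Bigl[\frac{m\bar x}{\varepsilon}\log F(\cdot,\mathrm P)\Bigr]. \tag{7}
$$

By Lemma 3 this is continuous in $\mathrm P$, and $F(y^r,\mathrm P)\le \exp(\varepsilon)F^*(\mathrm P)$ for each $r$. Summing (6) over the routes and integrating, we obtain

$$
F(\xi(\mathrm P),\mathrm P)\le\sum_rF(y^r,\mathrm P)\le R\exp(\varepsilon)F^*(\mathrm P).
$$

(b) The relatively open sets $\{\theta\mid F(y,\mathrm P_\theta)<\exp(\varepsilon)F^*(\mathrm P_\theta)\}$, $y\in X$, cover $\Theta$. An open cover of a compact subset of $\mathbb R^k$ has a finite open refinement in which no point lies in more than $k+1$ sets (Hurewicz & Wallman 1941). We thereby obtain a finite set $Y\subset X$ and a continuous partition of unity $\{\mu_y\}_{y\in Y}$ with the following property. At each $\theta$ at most $k+1$ of the $\mu_y$ are positive, and the corresponding designs are within a factor $\exp(\varepsilon)$ of optimal.

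Put

$$
g_\theta(y):=-(m\bar x+1)\,\frac{\mu_y(\theta)}{\max_{y'}\mu_{y'}(\theta)}.
$$

The blend $\xi[g_\theta]$ is continuous in $\theta$. Lemma 3 gives $g_\theta(y^r)\le-1$, so $\mu_{y^r}(\theta)>0$. Grouping the routes according to $y^r$ in (6), we obtain

$$
F(\xi[g_\theta],\mathrm P_\theta)\le\sum_{y:\,\mu_y(\theta)>0}F(y,\mathrm P_\theta)\le(k+1)\exp(\varepsilon)F^*(\mathrm P_\theta).
$$

(c) In a block with one route all tolls are optimal. In a block with two routes we use (7). By (6), in every scenario the flow on the first route under $\xi(\mathrm P)$ lies between its values under $y^2$ and $y^1$. Total travel time is a convex function of this flow, so

$$
T(\xi(\mathrm P),\omega)\le\max_{r=1,2}T(y^r,\omega)\le T(y^1,\omega)+T(y^2,\omega)-T^{\rm SO}(\omega).
$$

Using (2) and $F(0,\mathrm P)\ge F^*(\mathrm P)$, we obtain the ratio $2\exp(\varepsilon)-1/\alpha_p$.

In each part, sum over the blocks and let $\varepsilon\to0$. □

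Notice that the rule (7) uses the data only through the objective function of the block, and that it is Lipschitz continuous in $\log F(\cdot,\mathrm P)$ with constant $2m\bar x/\varepsilon$.

## 4 Obstructions to continuity

### 4.1 Ideal scenarios

We say that $\mathcal G$ *contains* a block if it is a block of some acyclic subnetwork $\mathcal H$ formed by routes of $\mathcal G$. In this section we take $\bar x=2$.

It is convenient to work with *ideal scenarios*, which have unit demand and continuous, non-negative, non-decreasing travel times. A statement about $T(x,\sigma)$ for an ideal scenario $\sigma$ means that the statement holds for every equilibrium.

To *close* some links, we give them a constant time exceeding $m\bar x+\sum_lt_l(1)$, where the sum is taken over the remaining links. Provided that some route stays open, no equilibrium uses a closed link.

Each construction takes place in one block. All links outside $\mathcal H$ are closed, and the links in its other blocks have time zero. From here on, "route" means a route of the block. Times and tolls that are not specified are zero.

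**LEMMA 5** (perturbation) *Let $\sigma^\eta$ be obtained from an ideal scenario $\sigma$ by adding $\eta(1+v^p)$ to every link time, where $p\ge1$ and $\eta>0$. Let $B\subseteq X$ be closed, and let $\delta>0$. If $T(\cdot,\sigma)\ge c$ on $B$, then $T(\cdot,\sigma^\eta)\ge c-\delta$ on $B$ for all small $\eta$. The corresponding statement holds for upper bounds.*

PROOF. Otherwise there are $\eta_j\to0$, tolls $x_j\in B$ and equilibria $h_j$ that violate the bound. Along a subsequence, $(x_j,h_j)\to(x,h)$ with $x\in B$. By (1), $h$ is an equilibrium of $\sigma$ at $x$, and its total travel time contradicts the hypothesis. □

Finitely many perturbed scenarios form a data model. We use two elementary ideal scenarios repeatedly. Let $s>0$.

In the *guard* $\Gamma(r,r')$, the only open routes are $r$ and $r'$, and their times are $0$ and $s$. Thus,

$$
T=0\ \text{ if }\tau_r\le\tau_{r'},\qquad T=s\ \text{ if }\tau_r-\tau_{r'}\ge2s. \tag{8}
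$$

In the *Pigou scenario* $\Pi(r,S)$, the open routes are $r$, with time $h_r^p$, and the routes in a non-empty set $S\not\ni r$, each with time $1$. Put $u:=\tau_r-\min_{r'\in S}\tau_{r'}$ and $u_p:=p/(p+1)$. Then

$$
T=1\ \text{ if }u=0,\qquad T=1/\alpha_p\ \text{ if }u=u_p,\qquad T\ge1-\max\{u,0\}\ \text{ always}. \tag{9}
$$

Indeed, either $h_r=1$, or a route of $S$ is used and $h_r^p\ge1-u$. This gives the first and third statements. At $u=u_p$ we have $h_r^p=1/(p+1)$, so $T=1-u_ph_r=1/\alpha_p$.

In our realizations of these two scenarios every link time is a constant or $v^p$. The perturbed link times are therefore BPR functions of power $p$.

### 4.2 A cycle of conflicting scenarios

For an integer $n\ge1$, define

$$
\beta_p(n):=\min\Bigl\{\alpha_p,\ n-\frac{n-1}{\alpha_p}\Bigr\}.
$$

The minimum equals $\alpha_p$ exactly when $n\ge\alpha_p+1$.

**THEOREM 6** (lower bound from private links) *Suppose that $\mathcal G$ contains a block with at least $n\ge2$ routes, in which every route has a private link. Then $\rho_p(\mathcal G)\ge\beta_p(n)$ for every $p$, and $\rho^{[n-1]}(\mathcal G)\ge n$.*

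PROOF. Select one private link on each route. Through these links we can close routes, and assign route times and tolls, independently. Choose routes $1,\dots,n$ and $s<1/(2n)$, and define

$$
\begin{aligned}
\sigma_i&:=\Gamma(i,i+1), & B_i&:=\{x\in X\mid\tau_i-\tau_{i+1}\ge2s\},\qquad i<n,\\
\sigma_n&:=\Pi(1,\{n\}), & B_n&:=\{x\in X\mid\tau_1-\tau_n\le2ns\}.
\end{aligned}
$$

These closed sets are non-empty, and by telescoping they cover $X$. By (8) and (9), $T(\cdot,\sigma_i)=s$ on $B_i$ for $i<n$, and $T(\cdot,\sigma_n)\ge1-2ns$ on $B_n$.

We compare with $n$ particular designs. Zero tolls cost nothing in the guards and cost $1$ in $\sigma_n$. For $j<n$, the design that charges $u_p$ on routes $1,\dots,j$ costs $s$ in $\sigma_j$, nothing in the other guards, and $1/\alpha_p$ in $\sigma_n$.

By Lemma 5 we may perturb the scenarios so that all these bounds hold up to an error $\delta$. A distribution is now a vector $w$ in the unit simplex of $\mathbb R^n$.

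Let $\xi$ be any rule, and put $D_i(w):=\operatorname{dist}(\xi(w),B_i)$. A variational inequality with a continuous mapping over a non-empty compact convex set has a solution (Facchinei & Pang 2003, Corollary 2.2.5). Applied to $(D_1,\dots,D_n)$ on the simplex, this yields a vector $w$ such that

$$
w_i>0\implies D_i(w)=\min_jD_j(w)=0.
$$

At this distribution, the toll $\xi(w)$ lies in $B_i$ for *every* scenario $i$ of positive probability. With $W:=w_n+s\sum_{i<n}w_i\ge s$, it follows that

$$
F(\xi(w),w)\ge(1-2ns)W-\delta.
$$

Put $A:=s\min_{i<n}w_i$ and $M:=\min\{w_n,\ w_n/\alpha_p+A\}$. The comparison designs give $F^*(w)\le M+\delta$. Moreover, $W\ge w_n+(n-1)A$. If $n-1\ge\alpha_p$, the right-hand side is at least $\alpha_pM$. Otherwise,

$$
w_n+(n-1)A=\Bigl(1-\frac{n-1}{\alpha_p}\Bigr)w_n+(n-1)\Bigl(\frac{w_n}{\alpha_p}+A\Bigr)\ge\Bigl(n-\frac{n-1}{\alpha_p}\Bigr)M.
$$

In both cases $W\ge\beta_p(n)M$. The ratio of $\xi$ is therefore at least

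$$
\frac{1-2ns-\delta/s}{1/\beta_p(n)+\delta/s}.
$$

Letting first $\delta\to0$ and then $s\to0$ proves the first claim. The second follows because the simplex has dimension $n-1$ and $\beta_p(n)\to n$ as $p\to\infty$. □

### 4.3 Barriers in blocks that are not nested

In a block that is not nested, two good designs can be separated by a wall of bad ones. The next lemma turns such a wall into a lower bound along a single path of distributions.

**LEMMA 7** (barrier) *Let $I$ be a non-empty finite index set. For $i\in I\cup\{-,+\}$, let an ideal scenario $\sigma_i$, a weight $\lambda_i>0$ and a closed set $B_i\subseteq X$ be given, such that $\lambda_iT(\cdot,\sigma_i)\ge1$ on $B_i$. Put $B:=\bigcup_{i\in I}B_i$. Suppose that:*

*(i) some continuous function $D:X\to\mathbb R$ satisfies*

$$
\{D=0\}\subseteq B,\qquad\{D>0\}\subseteq B\cup B_-,\qquad\{D<0\}\subseteq B\cup B_+;
$$

*(ii) there are designs $x^-,x^+\in X$ and a number $\gamma>0$ such that, for each choice of sign,*

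$$
\sum_{i\in I\cup\{\pm\}}\lambda_iT(x^\pm,\sigma_i)\le\gamma.
$$

*Then $\rho^{[1]}(\mathcal G)\ge1/\gamma$. If the perturbed scenarios have degree $p$, then also $\rho_p(\mathcal G)\ge1/\gamma$.*

PROOF. Perturb the scenarios so that the bounds $1$ and $\gamma$ become $1-\delta$ and $\gamma+\delta$. For $\theta\in[-1,1]$, give weight $\lambda_i$ to each $i\in I$ and weight $\lambda_\pm\max\{\pm\theta,0\}$ to the scenario $\pm$. Normalizing these weights defines $\mathrm P_\theta$ and does not affect ratios. For each $\theta$, one of $x^-$ and $x^+$ has weighted cost at most $\gamma+\delta$.

Let $\xi:[-1,1]\to X$ be continuous. If it meets $B$, its weighted cost is at least $1-\delta$ at that parameter. Otherwise $D(\xi(\theta))$ has constant sign. If the sign is positive then $\xi(-1)\in B_-$, and if it is negative then $\xi(1)\in B_+$. In every case the ratio reaches $(1-\delta)/(\gamma+\delta)$. Let $\delta\to0$. □

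**THEOREM 8** (blocks that are not nested)

*(a) If $\mathcal G$ contains a block in which some route has no private link, then $\rho_p(\mathcal G)\ge\alpha_p$ for every $p$, and $\rho^{[1]}(\mathcal G)=\infty$.*

*(b) If $\mathcal G$ contains any block that is not nested, then $\rho^{[1]}(\mathcal G)=\infty$.*

PROOF. (a) Take the routes and links of Lemma 1(b), close the links of the block outside these five routes, and let $s<1/2$. Times $v^p$ on $\ell$ and $1$ on $\ell_1$ and $\ell_2$ realize

$$
\sigma_0:=\Pi(e,\{r_{11},r_{12},r_{21},r_{22}\}).
$$

Closing $\ell_{3-i}$ and $\ell'_{3-j}$, and giving time $s$ to $\ell_i$, realizes $\sigma_{ij}:=\Gamma(e,r_{ij})$. Put

$$
B_0:=\{\tau_e-\min_{i,j}\tau_{ij}\le2s\},\quad\lambda_0:=\frac1{1-2s},\qquad B_{ij}:=\{\tau_e-\tau_{ij}\ge2s\},\quad\lambda_{ij}:=\frac1s.
$$

The required lower bounds on these sets follow from (8) and (9). We apply Lemma 7 with $I:=\{0,11,22\}$, with $21$ and $12$ as the indices $-$ and $+$, and with $D:=\tau_{12}-\tau_{21}$.

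Outside $B$, the least of the $\tau_{ij}$ is below $\tau_e-2s$, while $\tau_{11}$ and $\tau_{22}$ are above this value. By Lemma 1(b)(ii), exactly one of $\tau_{12}$ and $\tau_{21}$ is then below it. This verifies condition (i).

Let $x^-$ charge $u_p$ on each of $\ell,\ell_2,\ell'_1$. Then $\tau_e=\tau_{11}=\tau_{22}=u_p$, $\tau_{12}=0$ and $\tau_{21}=2u_p$. The guards $11$, $22$ and $21$ cost nothing, and $\sigma_0$ costs $1/\alpha_p$. Symmetrically, let $x^+$ charge $u_p$ on each of $\ell,\ell_1,\ell'_2$. Condition (ii) holds with $1/\gamma=(1-2s)\alpha_p$. Let $s\to0$ and, for the second claim, $p\to\infty$.

(b) By (a), we may assume that every route has a private link. Since the block is not nested, there are links $l,l'$ and routes $U,L,Z$ such that $U$ contains $l$ but not $l'$, $L$ contains $l'$ but not $l$, and $Z$ contains both. Close all other routes through their private links.

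For $\varepsilon\in(0,1/2)$, put

$$
\kappa(v):=\max\{v-1+\varepsilon,0\}/\varepsilon^2,\qquad\psi(v):=\max\{v/\varepsilon-1,0\}.
$$

In the scenario $\sigma_1$, link $l$ has time $\kappa$, link $l'$ has time $\psi$, and a private link of $Z$ has time $v/\varepsilon$. Three further scenarios use private links only. The route times are as follows.

| Scenario | $c_U$ | $c_L$ | $c_Z$ |
|---|---|---|---|
| $\sigma_1$ | $\kappa(h_U+h_Z)$ | $\psi(h_L+h_Z)$ | $c_U+c_L+h_Z/\varepsilon$ |
| $\sigma_2$ | $0$ | $\kappa(h_L)$ | $1+\varepsilon$ |
| $\sigma_-$ | $0$ | closed | $1/2$ |
| $\sigma_+$ | $\kappa(h_U)$ | closed | $2+\varepsilon$ |

Put $a:=\tau_U-\tau_L$ and $b:=\tau_U-\tau_Z$. Travellers then compare $c_U$, $c_L-a$ and $c_Z-b$. Define $I:=\{1,2\}$, $D:=b-1$, and

$$
B_1:=\{b=1,\ a\le\tfrac14\},\quad B_2:=\{b=1,\ a\ge\tfrac14\},\quad B_-:=\{b\ge1\},\quad B_+:=\{b\le1\}.
$$

Condition (i) of Lemma 7 is immediate. We claim that $T(\cdot,\sigma_i)\ge1/16$ on each $B_i$. Observe that $\kappa(v)>0$ implies $v>1/2$.

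* On $B_1$, suppose that $c_U<1/8$ in $\sigma_1$. Since $h_U+h_Z=1-h_L$, we get $h_L>\varepsilon-\varepsilon^2/8>0$, so $L$ is used. Comparing $L$ with $U$ gives $c_L\le c_U+a<3/8$. Comparing $L$ with $Z$ gives $h_Z/\varepsilon\ge1-a-c_U>5/8$. But then $c_L\ge(h_L+h_Z)/\varepsilon-1>5/8-\varepsilon/8>3/8$, a contradiction. Thus $c_U\ge1/8$, and link $l$ contributes at least $1/16$ to $T$.
* On $B_2$, the costs $c_U$ and $c_Z-b$ in $\sigma_2$ are non-negative. So either $h_L=1$ or $\kappa(h_L)\ge a$. In both cases $\kappa(h_L)\ge1/4$, and $T\ge1/8$.
* On $B_-$, all flow in $\sigma_-$ uses $Z$, and $T=1/2$.
* On $B_+$, either $h_U=1$ or $\kappa(h_U)\ge2+\varepsilon-b$ in $\sigma_+$. In both cases all route times are at least $1$, and $T\ge1$.

We may therefore take all weights equal to $16$.

Let $x^-:=0$. In $\sigma_1$, the flow $(h_U,h_L,h_Z)=(1-\varepsilon,\varepsilon,0)$ is an equilibrium in which all open links have time zero. By the uniqueness of link times, $T=0$. In $\sigma_2$ and $\sigma_-$ we also have $T=0$, since $U$ has time zero.

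Let $x^+$ charge $2$ on $U$ and $1$ on $L$, so that $(a,b)=(1,2)$. In $\sigma_1$, the flow $(1-2\varepsilon,\varepsilon,\varepsilon)$ has route times $(0,1,2)$ and is an equilibrium. Its link times determine it, and $T=3\varepsilon$. In $\sigma_2$ and $\sigma_+$, the route with time $\kappa$ carries $1-\varepsilon+\varepsilon^3$ at time $\varepsilon$, and the remaining flow uses $Z$. The total times are at most $3\varepsilon$ and $4\varepsilon$, respectively.

Condition (ii) thus holds with $\gamma=160\varepsilon$. Let $\varepsilon\to0$. □

## 5 The price of continuity

For networks with directed cycles we need two published results on Braess' paradox. A directed network with one OD pair, in which every node and link lies on a loop-free route, admits the paradox if and only if it is not series-parallel (Chen *et al.* 2015). It admits the paradox if and only if it has a subnetwork consisting of a subdivided Wheatstone network, joined to the origin and the destination by disjoint, possibly empty, paths (Cenciarelli *et al.* 2016, Theorem 4.10).

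**THEOREM 9** (classification for general travel times) *Let $\mathcal G$ be a directed network with one OD pair, as in Section 2.1. If $\mathcal G$ is nested, then*

$$
\rho(\mathcal G)=R(\mathcal G),\qquad\rho^{[k]}(\mathcal G)=\min\{k+1,R(\mathcal G)\}\quad(k\ge1).
$$

*Otherwise, $\rho(\mathcal G)=\rho^{[1]}(\mathcal G)=\infty$.*

PROOF. Suppose that $\mathcal G$ is nested. Theorem 4 gives the upper bounds. The lower bounds are trivial if $R(\mathcal G)=1$. Otherwise they follow from Lemma 1(a) and Theorem 6, applied to a largest block with $n=R(\mathcal G)$ and with $n=\min\{k+1,R(\mathcal G)\}$.

If $\mathcal G$ is acyclic but not nested, Theorem 8(b) applies directly. If $\mathcal G$ has a directed cycle, it is not series-parallel, so it contains a subdivided Wheatstone block. This block is not nested, because its zigzag route shares its first link with one outer route only, and its last link with the other only. Theorem 8(b) applies again. □

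**THEOREM 10** (polynomial travel times) *Let $\mathcal G$ be an acyclic network as in Section 2.1, let $R:=R(\mathcal G)$, and let $p\ge1$ be an integer. Then*

$$
\min\Bigl\{\alpha_p,\ R-\frac{R-1}{\alpha_p}\Bigr\}\le\rho_p(\mathcal G)\le\alpha_p. \tag{10}
$$

*The first inequality is an equality if $R\le2$ or $R\ge\alpha_p+1$. The second is an equality if $R\ge\alpha_p+1$, or if some block has a route without a private link. All lower bounds hold already for models with finitely many scenarios, unit demand, and BPR functions of power $p$.*

PROOF. By (2), the constant rule $\xi\equiv0$ has ratio at most $\alpha_p$. If some block has a route without a private link, Theorem 8(a) gives the matching lower bound. Otherwise Theorem 6 gives the lower bound in (10), the case $R=1$ being trivial.

The two bounds coincide when $R\ge\alpha_p+1$. If $R=1$, all tolls are optimal. If $R=2$, the network is nested, since a violation of nestedness requires three routes in a block, and Theorem 4(c) applies. □

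The resulting values of $\rho_p(\mathcal G)$ for low degrees are listed below, with decimals rounded. Bold entries equal $\alpha_p$. In those cases zero tolls have the best worst-case guarantee of all continuous rules.

| Degree $p$ | $R=2$ | $R=3$ | $R\ge4$ |
|---|---|---|---|
| 1 | 5/4 | **4/3** | **4/3** |
| 2 | 1.385 | **1.626** | **1.626** |
| 3 | 1.472 | **1.896** | **1.896** |
| 4 | 1.535 | between 2.069 and 2.151 | **2.151** |

Our examples have strictly increasing travel times and no joint upper-level constraints. If each scenario is represented by a unit interval, the distributions also have densities, which converge pointwise whenever the probability vectors do. The examples thus lie within the setting of Patriksson (2008, Theorem 5). They do not contradict that theorem, but they show that its form of stability can hold while every continuous choice of design is arbitrarily far from optimal.

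## 6 Final remarks and future research directions

The upper bounds use only that $X$ is a box containing zero. They remain valid for $X=\prod_l[0,\bar x_l]$, and hence for second-best pricing in which some links cannot be tolled. The lower bounds pass from a subnetwork to any network containing it. They therefore also apply to networks with two-way streets, and to those with several OD pairs if demands are allowed to vanish. They are worst-case statements, and a particular data model may admit much better rules.

The obstruction concerns the choice of a *single* toll vector. By uniform continuity, there is a finite set $Y\subset X$ that contains, for every $\mathrm P$, a design within a factor $1+\varepsilon$ of optimal. Drawing $y\in Y$ with probability proportional to $\max\{(1+2\varepsilon)F^*(\mathrm P)-F(y,\mathrm P),0\}$ gives a lottery that is continuous in $\mathrm P$ and nearly optimal, on any network. An authority that wants near-optimal tolls for all distributions must in general accept either jumps or randomization.

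For acyclic networks, Theorem 10 leaves the exact polynomial price open when all routes of all blocks have private links and $3\le R<\alpha_p+1$. The first such case is $p=4$ and $R=3$. It would also be interesting to determine the price when only the demand is uncertain, and to extend the classification to elastic demands, several OD pairs, and capacity investments.
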